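# Stability of FREL: A Proof by Monotonicity Along Rays

Claude

*Autonomous unpublished manuscript*

***Abstract*— Li, Si, Zhou, Huang, and Chen proved that feature weighting as regularized energy-based learning (FREL) is uniformly weighting stable under L2 regularization. We give a simpler proof. Along any ray from the leave-one-out solution, the full objective is a parabola plus two nondecreasing functions, so its minimizer cannot lie beyond the vertex of the parabola. The argument needs no gradients, subgradients, or auxiliary lemmas. It yields half of the original bound, which is the optimal constant. Short proofs of the companion bounds for the L1 regularizer and for ensembles are also included.**

***Index Terms*— Convexity, ensemble, feature weighting, regularization, uniform weighting stability.**

## I. Introduction

FEATURE weights are often read as evidence about which variables matter, for example, which genes are linked to a disease. Such a reading is credible only if no single sample can change the weights by much. Li *et al.* [1] formalized this requirement as uniform weighting stability. Their main result [1, Th. 1] says that deleting one of $n$ samples moves the output of L2-regularized FREL by at most $\delta\phi/(n\gamma)$. Here, $\delta$ is the Lipschitz constant of the loss, $\phi$ bounds the transformed samples, and $\gamma$ is the regularization parameter. They also gave bounds for the L1 regularizer and for ensembles.

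The standard proofs of such L2 bounds fall into three groups: interpolation, quadratic growth, and monotone gradients. The interpolation argument of Bousquet and Elisseeff [2], which is the method of [1], moves the two minimizers toward each other and adds the resulting inequalities. The textbook argument [3, Sec. 13.3] first proves that a strongly convex function grows quadratically away from its minimizer, and then compares the objective values at the two minimizers. A general version is [4, Prop. 4.32]. The third argument subtracts two first-order optimality conditions and invokes strong monotonicity of the gradient [5, Lemma 7] or of the subdifferential [6, Lemma B.2]. It already gives the optimal constant and remains in use in recent work [7, Lemma 3.5]. Parameter stability bounds for kernel methods were also obtained by Zhang [8].

In this paper, the theorem is read off from one identity, which splits the objective into three functions of a single real variable. The only property of convex functions that we need is that their chord slopes increase. Two ideas are borrowed. Subtracting a quadratic to leave a convex function is the usual description of strong convexity. Confining a minimizer to a ball by examining the objective in the outward direction is also a familiar device; see [9, Th. 3.2] for a localization result for smooth functions under linear perturbations. Our contribution is the short proof that combines them. The optimal constant is not claimed as new.

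Section II fixes the setting, and Section III states the stability theorems. Section IV compares the proofs and tests the bounds on examples. Section V concludes, and the appendices contain the complete proofs.

## II. Regularized Energy-Based Feature Weighting

### A. FREL

Let $D=\{x_j,y_j\}_{j=1}^n$ be a training set with $x_j\in\mathbb R^d$. Weight vectors range over a convex set $W\subseteq\mathbb R^d$, such as $\mathbb R^d$ itself or the nonnegative orthant. For $\gamma>0$ and a regularizer $\mathcal R$, the objectives before and after the deletion of sample $i$ are

$$L_D(w)=\frac1n\sum_{j=1}^n L(w,x_j)+\gamma\mathcal R(w) \tag{1}$$

$$L_{D^{\setminus i}}(w)=\frac1n\sum_{j\ne i} L(w,x_j)+\gamma\mathcal R(w). \tag{2}$$

We write $\mathcal J_D$ and $\mathcal J_{D^{\setminus i}}$ for these objectives without the regularizing term. The outputs $w_D$ and $w_{D^{\setminus i}}$ are minimizers of (1) and (2) over $W$.

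In the L2 analysis, the per-sample loss has the form $L(w,x_j)=L(w^Tz_j)$. A typical choice is

$$z_j=|x_j-N_{\mathcal H}(x_j)|-|x_j-N_{\mathcal M}(x_j)| \tag{3}$$

where absolute values are taken coordinatewise, and $N_{\mathcal H}(x_j)$ and $N_{\mathcal M}(x_j)$ are the nearest neighbors of $x_j$ with the same label and with a different label. Exactly as in [1, eqs. (13)–(16)], the two objectives share the factor $1/n$ and the terms with $j\neq i$.

### B. Ensemble FREL

Given $0<\alpha<1$, let $k$ be $\alpha n$ rounded to an integer. Draw index sets $r_1,\dots,r_m$ independently and uniformly among the $k$-element subsets of $\{1,\dots,n\}$. The ensemble runs FREL on each subsample $D(r_t)$ and averages the outputs. We write $D^{\setminus i}(r)$ for $D(r)$ with sample $i$ deleted if it is present.

## III. Stability Analysis

*Definition 1 ([1]):* A feature weighting algorithm is *uniformly weighting stable* with bound $\beta$ if every training set $D$ of size $n$ and every index $i$ satisfy

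$$\|w_D-w_{D^{\setminus i}}\|_2\le\beta. \tag{4}$$

### A. Stability With the L2 Regularizer

*Theorem 1:* Let $\mathcal R(w)=\|w\|_2^2$ and $L(w,x_j)=L(w^Tz_j)$, where $L$ is convex and $\delta$-Lipschitz and $\|z_j\|_2\le\phi$ for all $j$. Then FREL is uniformly weighting stable with bound

$$\beta=\frac{\delta\phi}{2n\gamma}. \tag{5}$$

In particular, the bound $\delta\phi/(n\gamma)$ of [1, Th. 1] holds.

*Proof:* Given in Appendix A.

*Remark 1:* The proof uses only two facts. One objective is a convex function plus $\gamma\|w\|_2^2$, and the other differs from it by a $K$-Lipschitz function, which need not be convex. The minimizers are then within $K/(2\gamma)$ of each other. Thus deleting $q$ terms gives the bound $q\beta$, and replacing one $z_i$ by another vector of norm at most $\phi$ gives $2\beta$.

### B. Stability With the L1 Regularizer

The L1 norm supplies no curvature, so [1] requires it of the loss.

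*Definition 2:* A differentiable function $\mathcal J$ has *curvature $\kappa>0$ from $w^\star$ to $w$* if

$$\mathcal J(w)-\mathcal J(w^\star)\ge\langle\nabla\mathcal J(w^\star),w-w^\star\rangle+\kappa\|w-w^\star\|_2^2. \tag{6}$$

This is the strong convexity condition of [1, Def. 4]. We omit $\kappa=0$, for which the bound below is vacuous.

*Theorem 2:* Let $\mathcal R(w)=\|w\|_1$, and let $w^\star\in W$ have $b$ nonzero entries. Suppose that $\mathcal J_D$ has curvature $\kappa_D$ from $w^\star$ to $w_D$, and that $\mathcal J_{D^{\setminus i}}$ has curvature $\kappa_{D^{\setminus i}}$ from $w^\star$ to $w_{D^{\setminus i}}$. If $\gamma\ge\max\{\|\nabla\mathcal J_D(w^\star)\|_\infty,\|\nabla\mathcal J_{D^{\setminus i}}(w^\star)\|_\infty\}$, then

$$\|w_D-w_{D^{\setminus i}}\|_2\le2\sqrt b\,\gamma\left(\frac1{\kappa_D}+\frac1{\kappa_{D^{\setminus i}}}\right). \tag{7}$$

*Proof:* Given in Appendix B.

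*Remark 2:* Since $b\le d$, this contains [1, Th. 2], which has $\sqrt d$ in place of $\sqrt b$. The proof is the standard basic inequality for the lasso [10], [11], written coordinate by coordinate. In this form, it needs none of the subspaces and projections used in [1].

### C. Stability of the Ensemble

*Theorem 3:* If the base algorithm has stability bound $\beta$ on the subsamples, then for every $i$

$$\left\|\mathbb E\,\frac1m\sum_{t=1}^m w_{D(r_t)}-\mathbb E\,\frac1m\sum_{t=1}^m w_{D^{\setminus i}(r_t)}\right\|_2\le\frac kn\,\beta. \tag{8}$$

*Proof:* Given in Appendix C.

*Remark 3:* This argument is that of [1], which follows [12], and is included for completeness. The bound $\alpha\beta$ in [1, Th. 3] comes from the approximation $k/n\approx\alpha$. It follows from (8) when $k\le\alpha n$, but it can fail when $\alpha n$ is rounded up (Section IV-B).

## IV. Comparisons and Examples

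### A. Proofs for Comparison

The table lists what each argument needs, beyond the Lipschitz estimate common to all of them, when applied to Theorem 1.

| Argument | Ingredients | Bound |
|---|---|---|
| Interpolation [1], [2] | Two optimality inequalities, two convexity inequalities, and the parallelogram law | $\delta\phi/(n\gamma)$ |
| Quadratic growth [3] | A growth lemma, proved by a limit, followed by a comparison of the two minimizers | $\delta\phi/(n\gamma)$, halved if the lemma is applied to both objectives |
| Monotone gradients [5], [6] | Two first-order conditions, strong monotonicity, and either differentiability or subdifferential calculus | $\delta\phi/(2n\gamma)$ |
| Appendix A | One identity and one comparison of chord slopes | $\delta\phi/(2n\gamma)$ |

The closest competitor is the quadratic growth proof. It is already short, so the saving over it is smaller than the saving over [1]. In the notation of Appendix A, its growth lemma is the inequality $A(t)\ge A(0)$. The one-line estimate (11) shows more, namely that $A$ is nondecreasing. This removes the second stage of that proof: no inequality between the two minimizers has to be set up and solved, and the optimal constant appears directly.

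The limit in (11) serves only to gain the factor of two. Taking $\varepsilon=s>0$ instead shows that the chord slope of (10) over $[s,t]$ is at least $\gamma t-K$. This already excludes a minimizer at distance $t>\delta\phi/(n\gamma)$.

### B. Sharpness of the Bounds

Take $d=1$, $W=\mathbb R$, and the hinge loss $L(s)=\delta\max(0,\theta+s)$ with $\theta=\delta\phi^2/\gamma$. For any list of at most $N$ numbers $z_j\in[-\phi,0]$, the minimizer of $\frac1N\sum_jL(wz_j)+\gamma w^2$ is

$$w=\frac{\delta}{2N\gamma}\sum_j|z_j|. \tag{9}$$

Indeed, $|wz_j|\le\theta/2$ at this point, so every hinge is affine nearby and the derivative of the objective vanishes.

Place one class at $0$ and the other at $\phi$, with at least three samples in each. Then (3) gives $z_j=-\phi$ for all $j$. By (9), a deletion moves the output by exactly $\delta\phi/(2n\gamma)$, so (5) is optimal.

Now take five samples in each class and $\alpha=0.88$, so that $n=10$ and $k=9$. The base bound is $\beta=\delta\phi/(18\gamma)$, and $w_{D(r)}-w_{D^{\setminus i}(r)}=\beta$ whenever $i\in r$. The left side of (8) is therefore $0.9\beta$. This attains (8) and exceeds $\alpha\beta$.

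### C. Effect of Recomputing the Neighbors

Both Theorem 1 and [1, Th. 1] keep the remaining $z_j$ fixed after a deletion, and this convention cannot be dropped. With the loss above, place $n-3$ samples of one class at $0$, and three samples of the other at $\phi/2$, $\phi$, and $\phi$. Then $\sum_j|z_j|=(n+1)\phi/2$. Deleting the sample at $\phi/2$ and recomputing (3) changes this sum to $(n-1)\phi$. By (9), the output moves by $(n-3)\delta\phi/(4n\gamma)$, which does not tend to zero.

In general, suppose that $c$ of the remaining vectors change and still have norm at most $\phi$. Remark 1 then applies with $K=(1+2c)\delta\phi/n$ and gives the bound $(1+2c)\delta\phi/(2n\gamma)$.

## V. Conclusion

L2-regularized FREL is stable because its objective strictly increases along every ray from the leave-one-out solution, once the distance reaches $\delta\phi/(2n\gamma)$. This observation proves the main theorem of [1] with the optimal constant. It covers nonsmooth losses, convex constraints, and multiple deletions with no additional steps.

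## Appendix A
## Proof of Theorem 1

*Proof:* Put $v=w_{D^{\setminus i}}$ and $K=\delta\phi/n$, so that $\beta=K/(2\gamma)$. Fix a unit vector $e$, and let $t\ge0$ range over the interval on which $v+te\in W$. By (1) and (2),

$$L_D(v+te)=\underbrace{L_{D^{\setminus i}}(v+te)-\gamma t^2}_{A(t)}+\underbrace{\tfrac1nL\big((v+te)^Tz_i\big)+Kt}_{B(t)}+\underbrace{\gamma t^2-Kt}_{C(t)}. \tag{10}$$

*$A$ is nondecreasing.* It is convex, because the losses are convex and $\|v+te\|_2^2-t^2$ is affine in $t$. Since chord slopes increase and $v$ minimizes $L_{D^{\setminus i}}$, for $0\le s<t$ and $0<\varepsilon\le t$ we have

$$\frac{A(t)-A(s)}{t-s}\ \ge\ \frac{A(\varepsilon)-A(0)}{\varepsilon}\ \ge\ -\gamma\varepsilon, \tag{11}$$

and we let $\varepsilon\to0$.

*$B$ is nondecreasing,* because its first term is Lipschitz in $t$ with constant $\delta|e^Tz_i|/n\le K$.

*$C$ is strictly increasing for $t\ge\beta$,* because it is a parabola with vertex at $\beta$.

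Hence $L_D(v+te)>L_D(v+\beta e)$ whenever $t>\beta$. As $e$ was arbitrary, no point farther than $\beta$ from $v$ minimizes $L_D$. ∎

## Appendix B
## Proof of Theorem 2

*Proof:* Put $\Delta=w_D-w^\star$ and $g=\nabla\mathcal J_D(w^\star)$. By the minimality of $w_D$ and (6),

$$0\ge L_D(w_D)-L_D(w^\star)\ge\kappa_D\|\Delta\|_2^2+\sum_{p=1}^d\Big(g_p\Delta_p+\gamma|w^\star_p+\Delta_p|-\gamma|w^\star_p|\Big).$$

Since $|g_p|\le\gamma$, the $p$th summand is at least $-2\gamma|\Delta_p|$, and it is nonnegative when $w_p^\star=0$. Therefore

$$\kappa_D\|\Delta\|_2^2\le2\gamma\sum_{p:\,w_p^\star\ne0}|\Delta_p|\le2\gamma\sqrt b\,\|\Delta\|_2,$$

which gives $\|w_D-w^\star\|_2\le2\sqrt b\,\gamma/\kappa_D$. The same argument applies to $D^{\setminus i}$, and the triangle inequality yields (7). ∎

## Appendix C
## Proof of Theorem 3

*Proof:* By linearity, the vector inside the norm in (8) equals $\mathbb E[w_{D(r_1)}-w_{D^{\setminus i}(r_1)}]$. The difference in brackets has norm at most $\beta$. It vanishes unless $i\in r_1$, an event of probability $k/n$. ∎
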